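# Breakdown of the master memory function at the edge of instability for delay-based reservoir computers with multiplicative input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The master memory function (MMF) of Köster, Yanchuk and Lüdge predicts the linear memory capacity of a weakly driven delay reservoir from its linearization. We determine how close to the edge of instability this prediction holds for the Stuart–Landau and Mackey–Glass reservoirs with positive feedback and multiplicative input. The delay, clock cycle and mask are fixed, while the input strength $\eta$ and the distance $\delta$ to threshold tend to zero. For masks with nonzero mean, every recall capacity converges to its linear value times one explicit ratio of Gamma functions. For generic masks, the MMF is therefore asymptotically exact above threshold if and only if $\eta^2/\delta\to0$. Closer to the edge, reservoirs with identical linearizations can have different memory. Without regularization, there are setups with $N$ virtual nodes and arbitrarily small input whose MMF is $N$ and whose true capacity is arbitrarily close to $0$, and others with these values exchanged. A zero-mean mask or a logarithmic readout reduces the asymptotic error to at most one.

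**Keywords:** reservoir computing, delay equations, memory capacity, multiplicative noise

## 1 Introduction

A reservoir computer processes a time series by feeding it into a fixed dynamical system and training a linear readout [1]. In the delay-based scheme, a single node with delayed feedback is sampled at $N$ instants per clock cycle [2]. A standard task-independent measure of such a device is its linear memory capacity, which lies between $0$ and $N$ [3].

Analytic treatments of this capacity largely rest on linearization [4–7]. Köster, Yanchuk and Lüdge [8] turned this into a general principle: for small inputs, single-variable reservoirs with the same linearization have the same memory, given by their master memory function. They confirmed this numerically for a Stuart–Landau and a Mackey–Glass reservoir, and found the MMF to be largest at the edge of instability. They accordingly proposed weakly driven subsystems near that edge as memory units. A recent control-theoretic treatment lists the nonlinear analysis of operation near the edge as an open direction [9].

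Here we find how far the principle extends towards the edge for these two reservoirs. Since only one eigenvalue becomes critical, one might expect the MMF to be wrong by at most one unit. We show that every recall is affected and that the error can approach $N$. We also compute the exact limit that replaces the MMF.

The mechanism is simple. In both models the input multiplies the state $s$. Near threshold, the amplitude of $s$ relaxes at a rate of order $\delta$, and its logarithm diffuses at a rate of order $\eta^2$. When these rates are comparable, the amplitude is a slowly varying random variable $X$. The response to a recent input $u$ is then proportional to $Xu$, and a linear readout cannot divide by $X$. The squared correlation of $Xu$ with $u$ is $(\mathbb EX)^2/\mathbb EX^2$, however small the input is.

Several ingredients have a history. The Gamma law for an amplitude under multiplicative noise is classical [10, 11], and the role of the noise spectrum at zero frequency was identified in [12]. For delay equations, noise-induced threshold shifts and reductions to a scalar diffusion are studied in [13, 14]. The loss of memory through nonlinearity [3, 15] and reservoirs that do not perform best at a stability boundary [16] are also known. A joint limit of weak input and weak damping appears for quantum reservoirs in [17]. To our knowledge, the limiting capacities of the nonlinear delay reservoirs, the sharp range of the MMF, and the extremal examples below are new.

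Sections 2 and 3 fix the setting and Section 4 states the results. The proofs are in the appendices.

## 2 Time-multiplexed reservoir computing

We fix a delay $\tau>0$, a clock cycle $T>0$, and $N\ge2$ virtual nodes with separation $\theta=T/N$. The mask $g\not\equiv0$ is $T$-periodic and constant on each interval $[(n-1)\theta,n\theta)$. It satisfies $|g|\le1$ and has mean $\bar g$.

The inputs $u_j$, $j\in\mathbb Z$, are independent and uniform on $[-1,1]$. The reservoir receives
$$I(t)=u_jg(t),\qquad jT\le t<(j+1)T,$$
and the readout sees $\mathbf s=(s(\theta),\dots,s(N\theta))^\top$. We write $s_\tau=s(t-\tau)$.

A response is *causal* if $s(t)$ depends only on inputs applied before $t$. It is *stationary* if shifting the inputs by one step shifts it by $T$.

## 3 Quantifying the memory

### 3.1 Linear memory capacity

Let $\Sigma=\operatorname{Cov}(\mathbf s)$ and $\mathbf v_l=\operatorname{Cov}(\mathbf s,u_{-l})$. For an infinite training sequence and regularization $\lambda$ per sample, the recall capacities and their sum are
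$$C_l=3\,\mathbf v_l^\top(\Sigma+\lambda)^{-1}\mathbf v_l,\qquad \mathrm{MC}=\sum_{l\ge0}C_l. \tag{1}$$

### 3.2 The two reservoir models

For $\beta,\gamma>0$ and a fixed $q\ge1$, consider
$$\dot s=(\delta-\beta+\eta I-\gamma s^q)\,s+\beta s_\tau, \tag{SL}$$
$$\dot s=(\delta-\beta+\eta I)\,s+\frac{\beta s_\tau}{1+s_\tau^q}. \tag{MG}$$
The examples of [8] are (SL) with $q=2$, taken with the saturating sign of the cubic term, and (MG) with $q=1$.

Capacities always refer to the positive stationary response constructed in Lemma 2. It attracts all positive initial data below a fixed level, so the effects below are not caused by dependence on the initial state.

Put $h(s)=\gamma s^q$ for (SL) and $h(s)=\beta s^q/(1+s^q)$ for (MG). For small $\delta>0$, the undriven system has a stable equilibrium given by $h(s^*)=\delta$. With $c=\eta s^*$, the linearized equation for $x=(s-s^*)/c$ is
$$\dot x=ax+bx_\tau+I. \tag{2}$$
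Writing $\rho=-(a+b)$, we have
$$\text{(SL): } b=\beta,\ \ \rho=q\delta;\qquad \text{(MG): } a=\delta-\beta,\ \ \rho=q\delta(1-\delta/\beta).$$
The edge of instability is $\delta=0$.

We denote the capacities of (2) by $C_l^{\rm MMF}$ and $\mathrm{MC}_{\rm MMF}$. In [8] they are evaluated through a discretization in $\theta$. We use their exact values, so no error below is due to that discretization.

As in [8], we tie the regularization to the size of the response. Our choice is
$$\lambda=\Lambda\eta^2\langle s^2\rangle,\qquad \langle s^p\rangle=\mathbb E\,s(0)^p,$$
with $\Lambda\ge0$ fixed. In the linear theory this becomes $\lambda=\Lambda c^2$, so $x$ is regularized by $\Lambda$. The capacities then do not depend on the units of $s$, and hence not on $\gamma$.

## 4 Results

### 4.1 Memory capacity at the edge

Fix $\beta_0>0$ and put $m_0=1+\beta_0\tau$. Let $H$ be the critical linear response to one masked pulse:
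$$\dot H=\beta_0(H_\tau-H)+g\,\mathbf 1_{[0,T)},\qquad H(t)=0\ \text{ for }t\le0.$$
Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$, where $\mathbf 1=(1,\dots,1)^\top$. Define
$$\mathbf r_l=P\big(H(lT+n\theta)\big)_{n=1}^N,\qquad R=\tfrac13\sum_{l\ge0}\mathbf r_l\mathbf r_l^\top,$$
$$M_l=\tfrac13\,\mathbf r_l^\top(R+\Lambda)^{-1}\mathbf r_l,\qquad M=\sum_{l\ge0}M_l.$$
Inverses are taken on $\mathbf 1^\perp$. Throughout, we assume that $\Lambda>0$ or that $R$ has rank $N-1$. We also need
$$\chi=\frac{\beta_0}{6T}\int_0^\infty(H-H_\tau)^2\,dt>0 .$$

An *edge sequence* is a sequence of parameters with $\eta>0$ and
$$(\beta,\delta,\eta)\to(\beta_0,0,0),\qquad \delta/\eta^2\to d\in(-\chi,\infty].$$
This includes operating points slightly below the deterministic threshold. Its shape parameter is
$$k=\frac{6m_0(d+\chi)}{qT\bar g^{\,2}}\in(0,\infty], \tag{3}$$
with $k=\infty$ if $\bar g=0$.

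For a standard Brownian motion $W$, let
$$X=\Big(\int_0^\infty e^{-t-\sqrt{2/k}\,W(t)}\,dt\Big)^{-1/q}.$$
For $k<\infty$, Dufresne's identity [11] states that $kX^q$ has the Gamma distribution with shape $k$ and unit scale. Set
$$\Phi_q(k)=\frac{(\mathbb EX)^2}{\mathbb EX^2}=\frac{\Gamma(k+1/q)^2}{\Gamma(k)\,\Gamma(k+2/q)},\qquad
\Psi_q(k)=\sup_{\|f\|_{L^2}=1}\operatorname{Corr}\Big(X,\int_0^\infty f\,dW\Big)^2 .$$
For $k=\infty$ we have $X=1$, and we set $\Phi_q=\Psi_q=1$.

**Theorem 1.** *Let $\bar g\ne0$. Along every edge sequence, both (SL) and (MG) satisfy*
$$C_l\to\Phi_q(k)\,M_l\quad(l\ge0),\qquad \mathrm{MC}\to\Phi_q(k)\,M+\Psi_q(k),$$
*and $\langle s\rangle^2/\langle s^2\rangle\to\Phi_q(k)$. If $\delta>0$ along the sequence, their linearizations satisfy*
$$C_l^{\rm MMF}\to M_l,\qquad \mathrm{MC}_{\rm MMF}\to M+1.$$

The terms $\Psi_q$ and $1$ belong to the critical mode, whose memory is spread over a diverging number of lags. For finite $k$ we have $\Phi_q<1$, and Appendix E shows that
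$$\Psi_q\le\frac{2\Phi_q\log(1/\Phi_q)}{1-\Phi_q}. \tag{4}$$

At the edge itself, $d=0$ and $k=k_0/q$. The same appendix gives
$$k_0=\frac{2m_0}{(\bar gT)^2}\int_0^TgH\,dt-1,\qquad\text{and}\quad 0<k_0\le\beta_0\tau\ \text{ if } g\ge0. \tag{5}$$

### 4.2 Range of validity of the MMF

The conditions $\bar g\ne0$ and $R\ne0$ hold for almost every mask. Indeed, $\mathbf r_0$ is linear in the mask and is nonzero for a mask supported on the last node.

**Corollary 2.** *Fix $\beta=\beta_0$, $\Lambda>0$, and a mask with $\bar g\ne0$ and $R\ne0$. There is $\delta_0>0$ such that, along every sequence with $\eta\to0$ and $0<\delta\le\delta_0$,*
$$\mathrm{MC}-\mathrm{MC}_{\rm MMF}\to0\quad\Longleftrightarrow\quad \eta^2/\delta\to0 .$$
*Whatever the behaviour of $\eta^2/\delta$, for each $l$,*
$$C_l-\frac{\langle s\rangle^2}{\langle s^2\rangle}\,C_l^{\rm MMF}\to0. \tag{6}$$

Thus one additional measurable number corrects each recall capacity uniformly up to the edge.

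Under these assumptions the edge is also not the best operating point. By Theorem 1, the capacity at $\delta=\eta$ exceeds that at $\delta=\eta^3$ by at least $(1-\Phi_q(k_0/q))M-o(1)$.

### 4.3 Loss of universality

**Corollary 3.** *Let $\bar g\ne0$. Tune (SL) with $q=2$ and (MG) with $q=1$ to the same $a,b,c,\eta$. Let $\eta\to0$ and $b\to\beta_0$, with $0<-(a+b)=o(\eta^2)$. Then*
$$C_l^{\rm MG}\to\frac{k_0}{k_0+1}\,M_l,\qquad
C_l^{\rm SL}\to\frac{\Gamma(\frac{k_0+1}2)^2}{\Gamma(\frac{k_0}2)\,\Gamma(\frac{k_0}2+1)}\,M_l .$$
*The first factor is strictly smaller than the second, and both are smaller than one.*

If $R\ne0$, no function of the linearization and the input strength can therefore give the recall capacities of both systems up to the edge.

For illustration, take a constant mask with $\beta_0=0.06$ and $\tau=T=80$, values used in [8]. Then $k_0\approx0.917$. At the edge, the Mackey–Glass reservoir retains about 48% of each predicted recall capacity, and the Stuart–Landau reservoir about 62%.

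### 4.4 The largest possible error

**Corollary 4.** *Fix either model, $\beta>0$, $N\ge2$ and $\alpha>0$. Let $\lambda=0$ and $\tau=T$.*

*(a) If $T$ is sufficiently small, then for almost every mask with values in $[0,1]$ and all sufficiently small $\eta$, the stable operating point $\delta=\eta^3$ has*
$$\mathrm{MC}_{\rm MMF}=N,\qquad \mathrm{MC}<\alpha .$$

*(b) For every $T$ there is a signed mask such that, for all sufficiently small $\eta$, the operating point $\delta=-\chi\eta^2/2$ has*
$$\mathrm{MC}>N-\alpha .$$
*Here the only nonnegative equilibrium is $s^*=0$. It is stable and has $c=0$, so the linearization predicts no memory.*

### 4.5 Restoring the prediction

**Proposition 5.** *Along an edge sequence, suppose that either $\bar g=0$, or the readout uses $\log s$ with $\lambda=\Lambda\eta^2$. Then all limit points of $\mathrm{MC}$ lie in $[M,M+1]$. If $\delta>0$, then $\limsup|\mathrm{MC}-\mathrm{MC}_{\rm MMF}|\le1$.*

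## 5 Conclusions and discussion

For the two reservoirs considered and generic masks, the MMF is valid exactly when $\eta^2\ll\delta$. In the remaining layer, the order of the nonlinearity enters every recall capacity at leading order. This layer is thin for weak inputs, so our results are consistent with the agreement reported in [8] at $\eta=10^{-3}$. They show that no smallness condition on the input alone makes the MMF valid throughout the stable region.

The loss is caused by the mean of the mask, which the linear theory gives no reason to avoid. Memory units operated very close to threshold should therefore use centred masks or a logarithmic readout.

Our statements are limits at fixed $N$, $T$ and $\tau$, without rates of convergence. We have not treated the oscillatory instability that occurs for negative feedback.

## Appendix A: The stationary response

We set $\gamma=1$. Constants $C$ do not depend on the position in the parameter sequence. The symbols $O$ and $o$ are uniform in time and in the inputs unless a norm is named, and $\|\cdot\|_p$ is the $L^p$ norm over the inputs.

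We repeatedly use the following fact:

**(S)** If $G_j$ is a stationary sequence with bounded increments, then $\mathbb E(G_1-G_0)=0$.

To prove it, truncate $G_j$ at $\pm K$ and let $K\to\infty$, using dominated convergence.

**Lemma 1.** *Let $\dot x=B(t)(x_\tau-x)+p(t)$ for $t\ge t_0$, with $0\le B\le B_1$. Let $\operatorname{osc}(t)$ be the oscillation of $x$ on $[t-\tau,t]$. Then, with $C=C(B_1,\tau)$,*
$$\operatorname{osc}(t)\le Ce^{-(t-t_0)/C}\operatorname{osc}(t_0)+C\int_{t_0}^te^{-(t-r)/C}|p(r)|\,dr .$$

*Proof.* For $t'\in[t,t+\tau]$, variation of constants writes $x(t')$ as a convex combination of values on $[t-\tau,t]$, plus a term of modulus at most $\int_t^{t'}|p|$. The weight of $x(t)$ is at least $e^{-B_1\tau}$. Hence
$$\operatorname{osc}(t+\tau)\le(1-e^{-B_1\tau})\operatorname{osc}(t)+2\int_t^{t+\tau}|p|,$$
and $\operatorname{osc}(t')\le\operatorname{osc}(t)+2\int_t^{t'}|p|$. Iteration gives the claim. ∎

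In particular, the oscillation of $H$ decays exponentially. Thus $H$ converges, $\mathbf r_l$ decays exponentially, and $\chi<\infty$. Also $\chi>0$, since $H=H_\tau$ would force $H=0$ and $g=0$.

Define
$$\xi(t)=\sum_j u_j\,[H(t-jT)-H(-jT)].$$
This function has bounded oscillation and solves $\dot\xi=\beta_0(\xi_\tau-\xi)+I$. With $\boldsymbol\xi=(\xi(n\theta))_{n=1}^N$, we have
$$P\boldsymbol\xi=\sum_{l\ge0}\mathbf r_lu_{-l},\qquad \frac{\beta_0}2\,\mathbb E\int_0^T(\xi-\xi_\tau)^2dt=\chi T. \tag{7}$$

For a function $y$, put
$$D=y-y_\tau,\qquad m=1+\beta\tau,\qquad Y(t)=\frac1m\Big(y(t)+\beta\int_{t-\tau}^ty\Big),\qquad Y_j=Y(jT).$$
Then $Y$ is an average of $y$ over a delay interval, and $m\dot Y=\dot y+\beta D$.

**Lemma 2.** *There are $s_0,\delta_0>0$ such that the following holds far enough along every edge sequence, and also for $\beta=\beta_0$ and $0<\eta<\delta\le\delta_0$. There is a stationary causal response $s$, almost surely positive, such that $y=\log s$ satisfies $|h(s)-\delta|\le\eta$, $|\dot y|\le C\eta$, and*
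$$m\dot Y=\eta I+\delta-h(s)+\tfrac\beta2D^2+O(\eta h(s)+\eta^3). \tag{8}$$
*Every solution $s'$ with continuous initial data in $(0,s_0]$ satisfies $s'(t)/s(t)\to1$ almost surely.*

*Proof. Construction.* Choose $s_0$ so that the delayed term is increasing on $[0,s_0]$. There, ordered initial data give ordered solutions [18, Ch. 5]. Define $S_-<S_+<s_0$ by
$$h(S_+)=\delta+\eta,\qquad h(S_-)=\max(\delta-\eta,0).$$
At a constant $S$, the right-hand side of either model equals $S(\delta+\eta I-h(S))$. Therefore $[S_-,S_+]$ and $[0,s_0]$ are invariant.

Let $s^{(j)}$ start at time $-jT$ from the constant history $S_+$. These solutions are positive and decrease with $j$. Their limit $s$ is a stationary causal solution.

The logarithm $y$ of $s^{(j)}$ satisfies
$$\dot y=\eta I+\delta-h(\tilde s)+\tilde\beta\,(e^{-D}-1), \tag{9}$$
where $(\tilde s,\tilde\beta)=(s^{(j)},\beta)$ for (SL), and $\tilde s=s^{(j)}_\tau$, $\tilde\beta=\beta-h(\tilde s)$ for (MG).

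Since $\dot y\ge-C$, we have $D\ge-C$. The last term of (9) is therefore $B(t)(y_\tau-y)$ with $0\le B\le C$. The other terms have total modulus at most $2\eta$. Lemma 1 gives $|D|\le C\eta$, and then $|\dot y|\le C\eta$.

Expanding (9) and using $0\le sh'(s)/h(s)\le q$ gives (8) for $s^{(j)}$. The limit $s$ is thus either identically zero, or positive with the same bounds. By ergodicity of the input shift, one alternative holds almost surely.

*Positivity.* If $\delta>\eta$, then $S_->0$. Otherwise, fix parameters far along the edge sequence and suppose that $s\equiv0$. Then $\mathbb Eh(s^{(0)}(t))\to0$ as $t\to\infty$. We apply (8) to $s^{(0)}$.

If $d=\infty$, the mean increment of $mY$ per clock cycle is eventually at least $\delta T/2$.

If $d<\infty$, then $y-\eta\xi$ satisfies Lemma 1 with $B=\beta_0$ and forcing $O(h(s^{(0)}))+o(\eta)$. Hence
$$\limsup_{t\to\infty}\mathbb E|D-\eta(\xi-\xi_\tau)|=o(\eta).$$
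By (7) and (8), the mean increment is eventually at least $(d+\chi-o(1))\eta^2T>0$.

In both cases $\mathbb EY_j\to\infty$, which contradicts $Y\le\log S_+$.

*Attraction.* The argument used for (9) bounds the derivative of $\log s'$ after one delay. After a second delay, the mean value theorem gives, for $w=\log(s'/s)$,
$$\dot w=-Aw+Bw_\tau,\qquad 0\le B\le A\le C,\qquad A-B\ge C^{-1}\min(s,s')^q.$$
Suppose $|w|\le K$ on $[t-\tau,t]$. Then this bound persists, and
$$\frac d{dt}(K\pm w)\ge-C(K\pm w)+(A-B)K .$$
Also $s'\ge e^{-K}s$. The maximum of $|w|$ over a delay interval therefore shrinks by a fixed factor across each interval of length $2\tau$ on which $s$ exceeds a given level. For a suitable level, ergodicity provides infinitely many disjoint such intervals. ∎

## Appendix B: The fast response

**Lemma 3.** *Consider a sequence of stationary causal processes $y$, with values in intervals $J$, such that $|\dot y|\le C\eta$ and*
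$$\dot y=\beta(y_\tau-y)+f(y)+\eta I+o(\eta),\qquad \beta\to\beta_0,\qquad \sup_J|f'|\to0 .$$
*Here $\eta$ need not tend to zero. Then, in every $L^p$ with $p<\infty$ and uniformly for bounded $t$,*
$$f(y(t))=o(\eta),\qquad y(t)-y(0)=\eta\xi(t)+o(\eta).$$

*Proof.* The equation gives $f(y)=O(\eta)$. On $[0,T]$ we have $y=Y_0+O(\eta)$, so $f(y)=f(Y_0)+o(\eta)$. Thus
$$Y_1-Y_0=\frac Tm\big(\eta\bar gu_0+f(Y_0)\big)+o(\eta).$$
If $G'=f$, then
$$G(Y_1)-G(Y_0)=f(Y_0)(Y_1-Y_0)+o(\eta^2).$$
The left side has mean zero by (S), and $u_0$ is independent of $Y_0$. Therefore $\mathbb Ef(Y_0)^2=o(\eta^2)$. By stationarity, $\sup_t\|f(y(t))\|_2=o(\eta)$.

Now $y-\eta\xi$ has oscillation $O(\eta)$. It satisfies Lemma 1 with $B=\beta_0$ and a forcing that is $o(\eta)$ in $L^2$. Letting $t_0\to-\infty$ shows that its oscillation is $o(\eta)$ in $L^2$. Both errors in the statement are pointwise $O(\eta)$, so the conclusions extend to every finite $p$. ∎

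By (8), the lemma applies to $y=\log s$ with $f(y)=\delta-h(e^y)$, because $|f'|\le q(\delta+\eta)$.

It also applies to (2), with $\eta=1$, $\beta=b$ and $f(x)=-\rho x$. Indeed, comparison with constants gives $|\rho x|\le1$, and Lemma 1 then gives $|\dot x|\le C$.

## Appendix C: The slow amplitude

Let $\Pi$ be the orthogonal projection in $L^2$ onto the closed linear span of the inputs. Define $\mu$, $\bar s$ and $X_\eta$ by
$$\mu=\delta+\chi\eta^2,\qquad h(\bar s)=\mu,\qquad X_\eta=s(0)/\bar s .$$

**Lemma 4.** *Along an edge sequence, $X_\eta$ converges to $X$ in distribution and with all positive moments. If $\bar g\ne0$, then also*
$$\operatorname{Var}X_\eta/\eta^2\to\infty,\qquad \|\Pi X_\eta\|_2^2/\operatorname{Var}X_\eta\to\Psi_q(k).$$

*Proof.* By symmetry of the inputs, assume $\bar g\ge0$. Put
$$Z_j=\frac{h(e^{Y_j})}\mu,\qquad \varepsilon=\frac{q\mu T}m,\qquad \sigma=\frac{q\bar gT\eta}m .$$
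Then $\varepsilon\to0$, $\eta^2\le C\varepsilon$, and $\sigma^2/(3\varepsilon)\to2/k$. Since $h(e^{Y_0})-\mu=O(\eta)$, the form of $h$ gives
$$X_\eta=Z_0^{1/q}(1+O(\eta)). \tag{10}$$

The derivative of $\log h(e^Y)$ with respect to $Y$ is $q(1+O(h))$. Integrating (8) over one cycle therefore yields
$$\Delta_j:=\log Z_{j+1}-\log Z_j=\sigma u_j+\varepsilon(1-Z_j)+e_j, \tag{11}$$
$$e_j=\frac qm\Big(\frac\beta2\int_{jT}^{(j+1)T}D^2dt-\chi T\eta^2\Big)+O(\eta\varepsilon Z_j+\eta^3).$$
In particular, $|\Delta_j|\le C\eta$ and $|e_j|\le C(\eta^2+\eta\varepsilon Z_j)$.

*Step 1: moments.* Lemma 3 and (7) give $\mathbb Ee_0=o(\eta^2)+O(\eta\varepsilon\,\mathbb EZ_0)$. Since $\mathbb E\Delta_0=0$ by (S), it follows that $\mathbb EZ_0\to1$.

For an integer $r\ge1$, stationarity gives $\mathbb E[Z_0^r(r\Delta_0+O(\eta^2))]=0$. By (11), this implies $\mathbb EZ_0^{r+1}\le C_r\mathbb EZ_0^r$. All positive moments of $Z_0$ are therefore bounded.

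*Step 2: the limit law.* By Lemma 3 and (7), $e_j=\eta^2\zeta_j+o(\varepsilon)$ in $L^1$, uniformly in $j$. Here
$$\zeta_j=\frac q{m_0}\Big(\frac{\beta_0}2\int_{jT}^{(j+1)T}(\xi-\xi_\tau)^2dt-\chi T\Big)$$
is a fixed, bounded, centred ergodic sequence. For each $K$, the ergodic theorem gives
$$\max_{j\le K/\varepsilon}|e_{-1}+\dots+e_{-j}|\to0\quad\text{in probability.}$$

By Donsker's theorem, $W_\varepsilon(t)=\sqrt{3\varepsilon}\sum_{1\le i\le t/\varepsilon}u_{-i}$ converges in distribution to $W$. From (11) and $e^z\ge1+z$,
$$\frac1{Z_{j+1}}\ge e^{-\sigma u_j-\varepsilon-e_j}\Big(\frac1{Z_j}+\varepsilon\Big).$$
Iterating backwards, we obtain
$$Z_0\cdot\varepsilon\sum_{1\le j\le K/\varepsilon}\exp\Big(-j\varepsilon-\sum_{i=1}^j(\sigma u_{-i}+e_{-i})\Big)\le1 .$$
The pairs $(Z_0,W_\varepsilon)$ are tight. Every subsequential limit $(Z,W)$ satisfies
$$Z\int_0^Ke^{-t-\sqrt{2/k}\,W(t)}dt\le1\quad\text{for all }K,$$
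and hence $Z\le X^q$. But $\mathbb EZ=1$ by Step 1, and $\mathbb EX^q=1$ by Dufresne's identity (trivially so if $k=\infty$). Thus $Z=X^q$. With (10), this proves
$$(X_\eta,W_\varepsilon)\Rightarrow(X,W), \tag{12}$$
and Step 1 gives convergence of the moments.

*Step 3: the linear part for $k<\infty$.* Here $\operatorname{Var}X_\eta\to\operatorname{Var}X>0$. Given $\alpha>0$, choose a bounded continuous function $F$ of finitely many disjoint increments with $\|X-F(W)\|_2<\alpha$. By (12) and the moment bounds, eventually $\|X_\eta-F(W_\varepsilon)\|_2<\alpha$.

The variable $F(W_\varepsilon)$ depends only on finitely many block sums of inputs. Its covariance with $u_j$ is constant within each block and zero outside the blocks. Hence $\Pi F(W_\varepsilon)$ is its projection onto those sums. Likewise, the projection of $F(W)$ onto Wiener integrals is its projection onto the chosen increments.

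By the central limit theorem, the norm of the first projection converges to that of the second. Projections are contractions, so letting $\alpha\to0$ gives $\|\Pi X_\eta\|_2^2\to\Psi_q(k)\operatorname{Var}X$.

*Step 4: the linear part for $k=\infty$ and $\bar g\ne0$.* Put $\omega^2=\sigma^2/(6\varepsilon)$. Then
$$\omega\to0,\qquad \eta=o(\omega),\qquad \eta^2=O(\varepsilon\omega^2),\qquad \|e_0\|_p=o(\varepsilon\omega).$$
Let
$$V_j=Z_j-1,\qquad U_j=\sigma\sum_{i\ge1}(1-\varepsilon)^{i-1}u_{j-i}.$$
We have $\|U_0\|_2\sim\omega$ and $\|U_0\|_4=O(\omega)$. Step 2 gives $\|V_0\|_4\to0$.

Lemma 3 gives $\varepsilon V_0=o(\eta)$, so $\Delta_0=\sigma u_0+o(\eta)$ in every $L^p$. The increment of $Z_j-\log Z_j$ at $j=0$ is
$$V_0\Delta_0+\tfrac12Z_0\Delta_0^2(1+O(\eta)).$$
Its mean is zero, which gives
$$\varepsilon\|V_0\|_2^2=\varepsilon\omega^2(1+o(1))+o(\varepsilon\omega)\|V_0\|_2 .$$
Hence $\|V_0\|_2\sim\omega$.

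Next, $U_1=(1-\varepsilon)U_0+\sigma u_0$ and
$$V_1=(1-\varepsilon)V_0-\varepsilon V_0^2+\sigma Z_0u_0+e',\qquad \|e'\|_2=o(\varepsilon\omega).$$
The identity $\mathbb EV_1U_1=\mathbb EV_0U_0$ therefore becomes
$$(2\varepsilon-\varepsilon^2)\,\mathbb EV_0U_0=2\varepsilon\omega^2(1+o(1))-\varepsilon(1-\varepsilon)\,\mathbb EV_0^2U_0 .$$
Since $|\mathbb EV_0^2U_0|\le\|V_0\|_2\|V_0\|_4\|U_0\|_4=o(\omega^2)$, we obtain $\mathbb EV_0U_0\sim\omega^2$. It follows that $\|V_0-U_0\|_2=o(\omega)$.

Finally,
$$|Z_0^{1/q}-1-V_0/q|\le C\min(|V_0|,V_0^2)\le C\big(2|V_0-U_0|+U_0^2\big).$$
By (10), $X_\eta=1+U_0/q+o(\omega)$ in $L^2$. As $\Pi U_0=U_0$, both remaining claims follow. ∎

## Appendix D: Proof of Theorem 1 and Proposition 5

Equation (1) is equivalent to the capacities obtained by adding independent noise of variance $\lambda$ to each node. These are invariant under invertible linear changes of the noisy readout, and
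$$\mathrm{MC}=\operatorname{tr}\big[(\Sigma+\lambda)^{-1}\operatorname{Cov}(\Pi\mathbf s)\big]. \tag{13}$$

*The nonlinear reservoirs.* Lemmas 3 and 4 give
$$\mathbf s/\bar s=X_\eta(\mathbf 1+\eta\boldsymbol\xi)+o(\eta)\quad\text{in }L^2.$$
We use the coordinates
$$z_0=\frac{\mathbf 1^\top(\mathbf s-\mathbb E\mathbf s)}{N\bar s\sqrt{\operatorname{Var}X_\eta}},\qquad \mathbf z=\frac{P\mathbf s}{\eta\bar s}.$$
Let $\hat X_\eta$ be $X_\eta$ standardized to mean zero and variance one. Since $\eta^2/\operatorname{Var}X_\eta\to0$, we have in $L^2$
$$z_0=\hat X_\eta+o(1),\qquad \mathbf z=X_\eta\sum_{l\ge0}\mathbf r_lu_{-l}+o(1).$$
In these coordinates, the covariance of the added noise tends to $\operatorname{diag}(0,\Lambda\,\mathbb EX^2)$ on $\mathbb R\oplus\mathbf 1^\perp$.

Fix an integer $K$. Because $s(0)=s(-KT)(1+O(\eta))$, both $X_\eta$ and $\hat X_\eta$ are within $o(1)$ in $L^2$ of functions of $(u_j)_{j<-K}$. Such functions are independent of $\sum_{l\le K}\mathbf r_lu_{-l}$. The rest of this series is uniformly small for large $K$. Moreover, a product of two centred functions of disjoint sets of inputs is orthogonal to every $u_j$.

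Taking the limit along the sequence and then letting $K\to\infty$, we obtain
$$\operatorname{Cov}(\mathbf z)\to\mathbb EX^2\,R,\qquad \operatorname{Cov}(z_0,\mathbf z)\to0,\qquad \operatorname{Cov}(z_0,u_{-l})\to0,$$
$$\Pi\mathbf z\to\mathbb EX\sum_{l\ge0}\mathbf r_lu_{-l}\quad\text{in }L^2.$$
The regularized covariance therefore tends to the invertible matrix
$$\operatorname{diag}\big(1,\ \mathbb EX^2\,(R+\Lambda)\big).$$

Since $\operatorname{Cov}(\mathbf z,u_{-l})\to\mathbb EX\,\mathbf r_l/3$, equation (1) gives $C_l\to\Phi_qM_l$. The diagonal blocks of $\operatorname{Cov}(\Pi z_0,\Pi\mathbf z)$ tend to $\Psi_q$ and $(\mathbb EX)^2R$. Equation (13) then gives $\mathrm{MC}\to\Psi_q+\Phi_qM$. The limit of $\langle s\rangle^2/\langle s^2\rangle$ follows from Lemma 4.

*The linearization.* Let $\mathbf x=(x(n\theta))_{n=1}^N$. Lemma 3 gives $P\mathbf x\to P\boldsymbol\xi$ in $L^2$. With $Y$ and $m$ formed from $x$ and $b$,
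$$Y_1-Y_0=\frac Tm(\bar gu_0-\rho Y_0)+O(\rho).$$
Stationarity of $Y_j^2$, together with $\|\rho Y_0\|_2\to0$, gives
$$\frac{2T\rho}m\|Y_0\|_2^2+O(\rho)\|Y_0\|_2=\mathbb E(Y_1-Y_0)^2\to\frac{(\bar gT)^2}{3m_0^2}>0 .$$
As $x$ is centred and $\rho\to0$, it follows that $\operatorname{Var}x(0)\to\infty$.

The preceding argument now applies with $\mathbf z=P\mathbf x$, with $z_0$ the standardized mean of the nodes, and with the factor $X$ replaced by $1$. Here $\Pi z_0=z_0$, so the limits are $M_l$ and $M+1$. This proves Theorem 1. ∎

*Proposition 5.* If $\bar g=0$, then $X=1$ and $\mathbf z\to P\boldsymbol\xi$. For the logarithmic readout, Lemma 3 gives $P\log\mathbf s/\eta\to P\boldsymbol\xi$, and it gives the same limit for $P\mathbf x$. In each case, these $N-1$ coordinates alone have capacity tending to $M$.

The capacity equals $\operatorname{tr}(\Pi Q)$, where $Q$ projects onto the span of the centred noisy coordinates. One further coordinate adds a projection of rank at most one to $Q$. It therefore adds between $0$ and $1$ to the capacity. ∎

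## Appendix E: Explicit bounds and the corollaries

*Proof of (4).* This is the standard level-one argument. Let $\mathcal N$ be a standard Gaussian Wiener integral and $t>0$. Jensen's inequality under the density $X/\mathbb EX$, followed by Cauchy–Schwarz, gives
$$t\,\frac{\mathbb EX\mathcal N}{\mathbb EX}\le\log\frac{\mathbb EXe^{t\mathcal N}}{\mathbb EX}\le\tfrac12\log\frac1{\Phi_q}+t^2 .$$
Optimizing in $t$, for both $\mathcal N$ and $-\mathcal N$, yields $(\mathbb EX\mathcal N)^2\le2(\mathbb EX)^2\log(1/\Phi_q)$. Divide by $\operatorname{Var}X=(\mathbb EX)^2(1-\Phi_q)/\Phi_q$. ∎

*Proof of (5).* For $t\ge0$,
$$H(t)+\beta_0\int_{t-\tau}^tH=\int_0^{\min(t,T)}g,$$
so $H\to\bar gT/m_0$. Also
$$\frac d{dt}\Big(H^2+\beta_0\int_{t-\tau}^tH^2\Big)=2gH\,\mathbf 1_{[0,T)}-\beta_0(H-H_\tau)^2 .$$
Integration gives $6T\chi=2\int_0^TgH-(\bar gT)^2/m_0$. With (3), this is the formula for $k_0$, and $k_0>0$ because $\chi>0$.

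If $g\ge0$, then $0\le H(t)\le\int_0^tg$ on $[0,T]$. Hence $2\int_0^TgH\le(\bar gT)^2$, and $k_0\le m_0-1=\beta_0\tau$. ∎

*Proof of Corollary 2.* Every subsequence has a further subsequence of one of two kinds.

The first kind is an edge sequence with $d\in[0,\infty]$. Theorem 1 gives (6) and
$$\mathrm{MC}_{\rm MMF}-\mathrm{MC}\to(1-\Phi_q)M+1-\Psi_q .$$
Since $M>0$, this limit vanishes exactly when $d=\infty$.

In the second kind, $\delta$ is bounded away from zero. Lemma 2 gives $s-s^*=O(\eta)$. Thus $(s-s^*)/c$ solves (2) with an additional forcing $O(\eta)$. Since $b\ge0$ and $\rho$ is bounded below, comparison shows that it differs from $x$ by $O(\eta)$. Also $\lambda/c^2\to\Lambda>0$ and $\langle s\rangle^2/\langle s^2\rangle\to1$. By (1) and (13), the capacities agree in the limit. ∎

*Proof of Corollary 3.* Given $0<b<-a$, take
$$(\beta,\delta)=(b,\rho/2)\ \text{ in (SL)},\qquad (\beta,\delta)=(a^2/b,\,|a|\rho/b)\ \text{ in (MG)}.$$
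Choose $\gamma$ to make the equilibria equal. The two systems then have the same $a,b,c$, and both form edge sequences with $d=0$. Theorem 1 gives the limits.

Strict log-convexity of $\Gamma$ gives $\Gamma(k+1)^2<(k+\frac12)\Gamma(k+\frac12)^2$. Therefore $\Phi_2(k)>k/(k+\frac12)=\Phi_1(2k)$, and we take $k=k_0/2$. ∎

*Proof of Corollary 4.* First take the mask equal to $1$ on $[0,\theta)$ and $0$ on $[\theta,T)$. For $\tau=T$ and $t\in[\theta,T]$, the method of steps gives
$$H(lT+t)=\sum_{j=0}^l\frac{\beta^j}{j!}\int_0^\theta\big((l-j)T+t-r\big)^je^{-\beta((l-j)T+t-r)}\,dr .$$
This is $e^{-\beta t}$ times a polynomial of degree exactly $l$. The vectors $(H(lT+n\theta))_{n=1}^N$, $0\le l<N$, are therefore linearly independent.

Their determinant is a polynomial in the mask values, so it is nonzero for almost every mask. For these masks $R$ has rank $N-1$, and $M=N-1$ at $\Lambda=0$.

(a) Here $d=0$, so $k\le\beta T/q$ by (5). As $k\to0$ we have $\Phi_q(k)\to0$, and $\Psi_q(k)\to0$ by (4). For small $T$, the limit $\Phi_q(N-1)+\Psi_q$ of $\mathrm{MC}$ is therefore below $\alpha$.

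By Appendix D, the covariance of $\mathbf x$ is invertible for small $\eta$. Since $\Pi\mathbf x=\mathbf x$, equation (13) gives $\mathrm{MC}_{\rm MMF}=N$.

(b) As $k\to\infty$, Stirling's formula gives $\Phi_q(k)\to1$. Also $\Psi_q(k)\to1$. To see this, fix a mask with $\bar g\ne0$, let $k_i\to\infty$, and define $d_i$ by (3). By Lemma 4, we can choose $\eta_i$ and $\delta_i=d_i\eta_i^2$, both tending to zero, with $\|\Pi X_{\eta_i}\|_2^2/\operatorname{Var}X_{\eta_i}$ within $1/i$ of $\Psi_q(k_i)$. These parameters form an edge sequence with $d=\infty$, so the ratio tends to $1$.

Now choose a mask with $\operatorname{rank}R=N-1$ and $\bar g\ne0$, close to a fixed nonzero mask of mean zero. By continuity, $\chi$ stays bounded below while $\bar g$ is as small as we wish. For $d=-\chi/2$, the parameter $k=3m_0\chi/(qT\bar g^2)$ is then arbitrarily large. Theorem 1 gives $\lim\mathrm{MC}>N-\alpha$.

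Finally, $\delta<0$ excludes positive equilibria. The linearization at zero has $b=\beta>0$, $a+b=\delta<0$ and $c=0$. ∎
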